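\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Act}{\mathsf{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\rm cx}}

\title{Sharp Limits for Approximate Dynamic Programming\\
with Moment-Based Function Classes\\ in Power Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TD-learning can be no more accurate than the function class it is given. Chen et al.\ proposed to build this class from fluid and diffusion models, which see the disturbance only through its first two moments. \emph{How much can be gained from a model of higher order, or from more basis functions?} We answer this question for their dynamic speed scaling model with quadratic power cost. Among all $d$-dimensional classes designed from $m$ moments of the arrival law, the best worst-case error has exact order $\min(m,d)^{3/2}m^{-2}d^{-5/2}$, uniformly in $m$ and $d$. For linearly parameterized policies, the best worst-case excess average cost has exact order $\min(m,d)\,m^{-2}d^{-3}$.
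\end{abstract}

\section{Introduction}

Approximate dynamic programming divides the work of solving a Markov Decision Process (MDP) into two stages. A designer chooses basis functions using a simplified model. An algorithm such as TD-learning then fits their coefficients using the true system. Whatever the simplified model omits must be absorbed by the coefficients.

Chen, Huang, Kulkarni, Unnikrishnan, Zhu, Mehta, Meyn and Wierman \cite{chen} derive the basis from first- and second-order Taylor approximations of the generator. They report very good numerical results with two basis functions. Their construction can be refined by expanding to a higher order $m$, or by enlarging the dimension $d$. This paper determines the limit of every such refinement.

\subsection{Main contributions}

A Taylor model of order $m$ depends on the disturbance only through its first $m$ moments. We allow the designer to use these moments in any way, and we allow the coefficients to be fitted perfectly to the true law. Theorem~\ref{t:main} gives matching upper and lower bounds on the worst-case error that remains:
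\[
\begin{array}{l|cc}
 & d\le m & d\ge m\\ \hline
\text{error in the relative value function} & m^{-2}d^{-1} & m^{-1/2}d^{-5/2}\\
\text{excess average cost of a linear policy class} & m^{-2}d^{-2} & m^{-1}d^{-3}
\end{array}
\]
Errors are measured on a bounded interval that the optimally controlled queue never leaves. The first row holds for three criteria: the uniform direct error, the Bellman error, and the steady-state mean-square error targeted by TD-learning.

The upper bounds rest on a result about the moment problem. All laws on an interval with given moments up to order $m$ lie, in the convex order, between two laws whose variances differ by $O(m^{-2})$. The lower bounds rest on a construction. With $m$ moments held fixed, we place any $k\le m$ kinks of the optimal policy at independently prescribed locations, one in each of $k$ short windows.

\subsection{Dynamic speed scaling}

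The model is the one analyzed in \cite{chen}: a discrete-time queue in which serving $u$ units of a backlog $x$ costs $x+\half u^2$. With $\alpha$ the mean arrival rate, the basis proposed there is
\begin{equation}\label{e:basis}
K^*(x)=\alpha x+\tfrac13\bigl[(2x+\alpha^2)^{3/2}-\alpha^3\bigr],\qquad q-\sqrt{2x+q^2},
\end{equation}
where $q>0$ is a constant. It is shown in \cite{chen} that $K^*$ has Bellman error of order $\sqrt x$ and direct error $O(x)$ as $x\to\infty$. With bounded arrivals, however, the steady state of the optimally controlled queue has bounded support. The accuracy of TD-learning is decided on that set.

\subsection{Related work}

Braverman, Gurvich and Huang \cite{bgh} bound the optimality gap caused by a second-order Taylor approximation of a general Bellman equation. Zhang and Gurvich \cite{zg} use moment matching to design low-dimensional aggregations. These are upper bounds for particular schemes. Javeed and Milz \cite{jm} compare value functions of discretized diffusions whose noise laws share several moments; their lower bounds concern sampling rules. We know of no earlier lower bound that covers all moment-based function classes, and of no sharp tradeoff between $m$ and $d$.

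Several ingredients have precedents. Concavity of the optimal policy and the propagation of its kinks have close counterparts in consumption theory \cite{ck,chk}. Moving singularities are a known cause of slowly decaying Kolmogorov widths in model reduction \cite{or}. Our upper bounds use the classical widths of Sobolev classes \cite{kashin,lgm}. The duality and averaging step in the lower bound is a standard device of that theory; see \cite{mal}, which traces it to Gluskin.

It is also known that $m$ moments determine a law on an interval to within $O(1/m)$ in Wasserstein distance \cite{kv}, and that the convex order has a lattice structure \cite{ms}. We need a second-order estimate for the envelope of a whole moment class, which Proposition~\ref{t:sandwich} supplies.

\subsection{Paper organization}

Sec.~\ref{s:control} describes the model and the error criteria. Sec.~\ref{s:results} states the main theorem and the two propositions behind it, and Sec.~\ref{s:conclusion} discusses its scope. All proofs are in the appendix.

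\section{Optimal control}\label{s:control}

Fix $N>1$ and $R\ge R_N:=\half\lceil N\rceil(\lceil N\rceil+1)$. Note that $R\ge N+1$. A \emph{law} is a probability measure on $[0,N]$. Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $N$ and $R$.

\subsection{The MDP model}

\subsubsection*{Dynamic programming equations}

The queue evolves as
\[
X(t+1)=X(t)-U(t)+A(t+1),\qquad 0\le U(t)\le X(t),
\]
where the arrivals are i.i.d.\ with law $\mu$. The cost is $c(x,u)=x+\half u^2$. For a function $f$ we write
\[
\bar f(y)=\int f(y+a)\,\mu(da),\qquad \cD_uf(x)=\bar f(x-u)-f(x).
\]
The average cost optimality equation (ACOE) is
\begin{equation}\label{e:acoe}
\min_{0\le u\le x}\bigl(c(x,u)+\cD_uh_\mu(x)\bigr)=\eta_\mu .
\end{equation}
The relative value function $h_\mu$ is taken to be the limit of value iteration, normalized to vanish at zero. We drop the subscript $\mu$ from the other quantities below when no confusion can result.

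\begin{proposition}\label{t:structure}
For every law $\mu$ this limit exists and solves \eqref{e:acoe}, with $\eta_\mu$ the optimal average cost. Moreover:
\begin{enumerate}
\item[(i)] The optimal policy $\phi_\mu$ is concave, nondecreasing and $1$-Lipschitz. It satisfies $h_\mu'=1+\phi_\mu$ and
\begin{equation}\label{e:euler}
\phi(x)=\min\{x,\ g(x-\phi(x))\},\qquad g:=1+\bar\phi .
\end{equation}
Thus $\phi(x)=x$ exactly when $x\le\tau_\mu:=g(0)$, and $1\le\tau_\mu\le1+N$.
\item[(ii)] The residual backlog $Y_\mu(x):=x-\phi_\mu(x)$ is at most $R-N$ on $[0,R]$. The controlled chain has a unique invariant distribution $\pi_\mu$. It is supported on $[0,R]$, and $\pi_\mu\ge\mu/\tau_\mu$.
\end{enumerate}
\end{proposition}

The \emph{curvature measure} $\rho_\mu:=-\phi_\mu''$ is a positive measure on $[\tau_\mu,\infty)$ of mass at most one. Its atoms are the kinks of the policy.

\subsubsection*{Approximate dynamic programming}

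Let $\Act(x)=\{u\in[0,x]:x-u\le R-N\}$. These actions keep the queue in $[0,R]$, and they include the optimal one. For a bounded Borel function $h$ on $[0,R]$ define
\begin{align*}
\cE_{\rm d}(\mu,h)&=\sup_{x\le R}|h_\mu(x)-h(x)|,\\
\cE_{\rm TD}(\mu,h)&=\inf_{r\in\mathbb R}\|h_\mu-h-r\|_{L^2(\pi_\mu)},\\
\cE_{\rm B}(\mu,h)&=\inf_{\eta\in\mathbb R}\ \sup_{x\le R}\Bigl|\inf_{u\in\Act(x)}\bigl(c(x,u)+\cD_uh(x)\bigr)-\eta\Bigr|.
\end{align*}
The Bellman error requires some stability restriction, such as $u\in\Act(x)$. Without one, $h(x)=-x^2/(2\alpha)$ solves the ACOE exactly, with a negative constant and a policy that never serves.

The fluid and diffusion policies in \cite{chen} have the form $u=h'(x)$, so they are linear in the coefficients of $h$. This motivates a fourth criterion. For a Borel function $v$ with $|v|\le2R$, let $\phi^v(x)$ be the point of $\Act(x)$ nearest to $v(x)$. With $X(0)=0$ and $U(t)=\phi^v(X(t))$, set
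\[
\cE_{\rm P}(\mu,v)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[c(X(t),U(t))]-\eta_\mu .
\]
We put $\cE_{\rm P}=\infty$ if the bound $|v|\le 2R$ fails.

\subsection{Approximation architectures}

Expanding the generator to order $m$ gives the operator
\[
h\ \longmapsto\ \sum_{i=1}^m\frac{\E[(A(1)-u)^i]}{i!}\,h^{(i)} .
\]
The cases $m=1$ and $m=2$ are the fluid and diffusion generators. A \emph{moment class of order $m$} is the set of all laws sharing the first $m$ moments of some given law. A function class derived from this operator must serve a whole moment class. For example, \eqref{e:basis} is a design with $m=d=2$, provided $q$ is fixed in advance or computed from the diffusion model.

For each criterion $\cE$, the best possible guarantee is therefore
\[
\cE^*(m,d)=\sup_{\cC}\ \inf_{\cF}\ \sup_{\mu\in\cC}\ \inf_{f\in\cF}\ \cE(\mu,f).
\]
Here $\cC$ ranges over moment classes of order $m$, and $\cF$ over linear spaces of bounded Borel functions on $[0,R]$ of dimension at most $d$.

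\section{Limits for the power management model}\label{s:results}

\subsection{Minimax rates}

\begin{theorem}\label{t:main}
For all integers $m,d\ge1$,
\[
\cE^*_{\rm d}(m,d)\asymp\cE^*_{\rm TD}(m,d)\asymp\cE^*_{\rm B}(m,d)\asymp\frac{\min(m,d)^{3/2}}{m^2\,d^{5/2}},
\qquad
\cE^*_{\rm P}(m,d)\asymp\frac{\min(m,d)}{m^2\,d^3}.
\]
The lower bounds use only laws with $\mu\{0\}>0$ and $\mu\{N\}=0$, as required by Assumption A1 of \cite{chen}.
\end{theorem}

Suppose that a value function error of $\eps$ is to be guaranteed. A design from fluid and diffusion models then needs order $\eps^{-2/5}$ basis functions. The same is true of a model of any fixed order. With a fixed number of basis functions, order $\eps^{-1/2}$ moments are needed. The total $m+d$ is smallest, up to a constant, when $m\asymp d\asymp\eps^{-1/3}$.

The case $d=1$ of the last rate covers every stationary policy with actions in $\Act(x)$ that is computed from $m$ moments. The best guarantee on the excess cost of such a policy is of order $m^{-2}$.

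The assumption $N>1$ cannot be removed. If $N\le1$ then $\tau_\mu\ge N$, so in steady state $\phi_\mu(x)=x$ and $h_\mu(x)=x+\half x^2$ for every law.

\subsection{What the moments determine}

Write $\mu\cx\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all convex $f$. Superscripts $\flat$ and $\sharp$ refer to the two laws in the next result.

\begin{proposition}\label{t:sandwich}
For each moment class $\cC$ of order $m$ there are laws $\mu^\flat,\mu^\sharp$ such that:
\begin{enumerate}
\item[(i)] $\mu^\flat\cx\mu\cx\mu^\sharp$ for all $\mu\in\cC$, and $\operatorname{Var}\mu^\sharp-\operatorname{Var}\mu^\flat\lesssim m^{-2}$.
\item[(ii)] $\phi^\sharp\le\phi_\mu\le\phi^\flat$ and $\tau^\sharp\le\tau_\mu\le\tau^\flat$ for all $\mu\in\cC$. With $\Delta=\phi^\flat-\phi^\sharp$,
\[
\int_0^{2R}\Delta(x)\,dx\lesssim m^{-2},\qquad
\sup_{[0,R]}\Delta+(\tau^\flat-\tau^\sharp)\lesssim m^{-1}.
\]
\end{enumerate}
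\end{proposition}

To construct $\mu^\flat$, we observe an arrival through a noisy channel whose likelihood is a polynomial in the arrival. The law of the posterior mean then depends only on the moments.

\subsection{What the moments leave free}

The policy has a kink at the threshold $\tau$. By \eqref{e:euler}, an atom of $\mu$ at $a<\tau$ creates another kink, at the state $z$ with $Y(z)+a=\tau$. Both $Y$ and $\tau$ depend on all of $\mu$. Nevertheless, the kinks can be positioned exactly.

Put $N_0=\min(N,2)$ and $b=(N_0-1)/8$. For $1\le k\le m$, divide
\[
W=[1+2b,\ 1+2b+kb/m]
\]
into consecutive windows $W_1,\dots,W_k$ of length $b/m$. Let $W'=W+[-b/m,0]$.

\begin{proposition}\label{t:hard}
There are constants $\beta,C_1>0$ and, for each $1\le k\le m$, a moment class $\cC_{m,k}$ of order $m$ with the following property. Let $0<s\le b/m$, and let $z_j\in W_j$, $1\le j\le k$, be points at mutual distance at least $s$. Then some $\mu\in\cC_{m,k}$ with $\mu\{0\}>0$ and $\mu\{N\}=0$ satisfies:
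\begin{enumerate}
\item[(i)] $\mu(da)\ge\beta\bigl(\ind_{[0,1]}+\frac mk\ind_{W'}\bigr)\,da$. Also $\tau_\mu\le2$, and $b/2\le Y_\mu\le\half$ on $W$.
\item[(ii)] $\rho_\mu\{z_j\}\ge\beta/(8k)$ for every $j$.
\item[(iii)] $\rho_\mu(J)\le C_1/k$ for every interval $J\subset W$ of length at most $s$.
\end{enumerate}
\end{proposition}

The lower bounds take $k=\min(m,d)$. We show that a $d$-dimensional space cannot follow the $k$ kinks at a resolution $s\asymp k/(md)$.

\section{Concluding remarks}\label{s:conclusion}

A model of any fixed order can improve the constant in the rate $d^{-5/2}$, but not the exponent. The exponent improves only when the order of the model grows with the dimension, and the rate reaches $d^{-3}$ at $m\asymp d$. These are worst-case statements over arrival laws. They are consistent with the small errors observed in \cite{chen} for particular laws.

We have treated quadratic power cost and bounded arrivals, and have not optimized constants. The bound on excess cost concerns linearly parameterized policies. It does not cover the $(c,h)$-myopic policy of \cite{chen}, which uses the full arrival law in its minimization. The corresponding rate for that policy remains open.

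\appendix

\section*{List of symbols}

\begin{tabular}{ll}
$h_\mu,\ \phi_\mu,\ \eta_\mu,\ \pi_\mu$ & Relative value function, optimal policy, optimal cost, steady state.\\
$\tau_\mu,\ Y_\mu,\ \rho_\mu$ & Threshold, residual backlog, curvature measure.\\
$P_\mu$ & Optimally controlled transition kernel, $P_\mu f(x)=\bar f(Y_\mu(x))$.\\
$\gamma(x,u)$ & Excess cost of an action, $c(x,u)+\cD_uh_\mu(x)-\eta_\mu$.\\
$\Delta$ & Width $\phi^\flat-\phi^\sharp$ of the policy envelope.
\end{tabular}

\section{The optimal policy and its properties}

\paragraph{Proof of Proposition~\ref{t:structure}}
One step of value iteration from zero gives $h_0(x)=x$; put $\phi_0=0$. Suppose that $h_n(x)=x+\int_0^x\phi_n$, where $\phi_n$ is concave and $0\le\phi_n(x)\le x$. Such a function is nondecreasing and $1$-Lipschitz. Let $g_n=1+\bar\phi_n$ and $G_n(y)=\bar h_n(y)-\bar h_n(0)=\int_0^yg_n$. The next normalized iterate is
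\begin{equation}\label{e:via}
h_{n+1}(x)=x+\min_{0\le u\le x}\bigl(\half u^2+G_n(x-u)\bigr).
\end{equation}
Since $G_n$ is convex and increasing, the minimizer $\phi_{n+1}(x)$ is unique, and for $u\ge0$,
\begin{equation}\label{e:hypo}
u\le\phi_{n+1}(x)\iff u\le x\ \text{ and }\ u\le g_n(x-u).
\end{equation}
The right side defines a convex set of pairs $(x,u)$, so $\phi_{n+1}$ is concave. The minimum in \eqref{e:via} equals $\min_{y\ge0}(\half(x-y)^2+G_n(y))$, whose derivative in $x$ is $\phi_{n+1}(x)$. This closes the induction.

By \eqref{e:hypo} the sequence $\phi_n$ increases, so it converges locally uniformly. The limits satisfy \eqref{e:euler}, and also \eqref{e:via} and \eqref{e:hypo} without subscripts. This is the ACOE with $\eta_\mu=\bar h_\mu(0)$. The increments $\bar h_n(0)$ of the finite-horizon optimal cost at zero converge to $\eta_\mu$, so no policy has smaller average cost.

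We have $g\ge1+\phi$. By \eqref{e:hypo}, $\phi(x)\ge j$ therefore implies $\phi(x+j+1)\ge j+1$. Hence $\phi(R_N)\ge N$. Since $Y$ is nondecreasing, $Y\le R'-N$ on $[0,R']$ for every $R'\ge R_N$. These intervals are invariant, and so the ACOE shows that $\phi$ attains the cost $\eta_\mu$.

Equation \eqref{e:euler} gives the drift identity
\begin{equation}\label{e:drift}
P\phi(x)=\phi(x)-1+(\tau-x)_+ .
\end{equation}
The mean time to reach $[0,\tau]$ from $x$ is thus at most $\phi(x)$. On this set $P(x,\cdot)=\mu$, so the chain regenerates with finite mean cycle length. It has a unique invariant distribution $\pi$, supported on $[0,R_N]$. Integrating \eqref{e:drift} gives $\int(\tau-x)_+\,d\pi=1$. Hence $\pi[0,\tau]\ge1/\tau$ and $\pi=\pi P\ge\mu/\tau$. \qed

\medskip
The function $\gamma(x,u)=x+\half u^2+G(x-u)-h_\mu(x)$ has second derivative in $u$ between $1$ and $2$. Its minimum over $[0,x]$ is zero, attained at $\phi(x)$. Consequently,
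\begin{equation}\label{e:gap}
\gamma(x,u)\ge\half(u-\phi(x))^2 .
\end{equation}

\begin{lemma}\label{t:curv}
The slope of $Y$ on $[\tau,\infty)$ lies in $[\half,1]$, and $\rho\{\tau\}\ge\half$. For any interval or single point $J\subset(\tau,\infty)$,
\[
\tfrac14\int\rho(Y(J)+a)\,\mu(da)\le\rho(J)\le\int\rho(Y(J)+a)\,\mu(da).
\]
\end{lemma}
\begin{proof}
On $[\tau,\infty)$ the map $Y$ is the inverse of $y\mapsto y+g(y)$. In terms of right derivatives, $\phi'=(g'/(1+g'))\circ Y$ there, with $0\le g'\le1$. Thus $\phi'\le\half$ on $[\tau,\infty)$, while $\phi'=1$ below $\tau$. The measure $-g''$ assigns mass $\int\rho(E+a)\,\mu(da)$ to a set $E\subset(0,\infty)$. The last claim follows because $p\mapsto p/(1+p)$ has slope in $[\frac14,1]$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{t:max}
Let $R'\ge R_N$ and $\eps\ge0$. Suppose that $f$ is bounded and Borel on $[0,R']$, that $f\le0$ on $[0,\tau]$, and that $f\le Pf+\eps$ wherever $f>0$. Then $f\le\eps\phi$ on $[0,R']$.
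\end{lemma}
\begin{proof}
Let $\lambda>\eps$ and $M=\sup(f-\lambda\phi)$. At any point $x$ where $f-\lambda\phi>0$ we have $f(x)>0$ and $x>\tau$. There \eqref{e:drift} gives $f-\lambda\phi\le M+\eps-\lambda$. This rules out $M>0$. Now let $\lambda\downarrow\eps$.
\end{proof}

\begin{lemma}\label{t:perturb}
Let $\mu$ and $\nu$ be laws.
\begin{enumerate}
\item[(i)] $|\tau_\mu-\tau_\nu|\le2\sup_{[0,R]}|\phi_\mu-\phi_\nu|$.
\item[(ii)] The maps $\mu\mapsto\phi_\mu\in C[0,R]$ and $\mu\mapsto\tau_\mu$ are weakly continuous.
\item[(iii)] If $\mu\cx\nu$, then $\phi_\nu\le\phi_\mu$ and
$\int_0^x(\phi_\mu-\phi_\nu)\le\half x\,(\operatorname{Var}\nu-\operatorname{Var}\mu)$ for all $x\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Between the two thresholds, one policy has slope $1$ and the other has slope at most $\half$. This gives (i).

For arbitrary $\mu,\nu$ let $f=\phi_\mu-\phi_\nu$ and
\[
\eps=\sup_{y\ge0}\Bigl(\int\phi_\mu(y+a)\,(\mu-\nu)(da)\Bigr)_+ .
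\]
We have $f\le0$ on $[0,\tau_\nu]$. If $f(x)>0$ and $y=Y_\nu(x)$, then $\phi_\nu(x)=g_\nu(y)$ and $\phi_\mu(x)\le g_\mu(Y_\mu(x))\le g_\mu(y)$. Hence $f(x)\le P_\nu f(x)+\eps$, and Lemma~\ref{t:max} yields
\begin{equation}\label{e:lip}
\phi_\mu-\phi_\nu\le\eps\,\phi_\nu .
\end{equation}
Since $\phi_\mu$ is $1$-Lipschitz, $\eps$ is at most the Wasserstein distance between the laws. By symmetry and (i), this proves (ii).

Now let $\mu\cx\nu$. When the two laws are exchanged in \eqref{e:lip}, concavity of $\phi_\nu$ gives $\eps=0$. So $\phi_\nu\le\phi_\mu$, and $H:=h_\mu-h_\nu\ge0$. Using the action $\phi_\nu(x)$ in the ACOE for $\mu$, with $y=Y_\nu(x)$, we obtain
\[
H(x)\le G_\mu(y)-G_\nu(y)=\int[H(y+a)-H(a)]\,\nu(da)+\int F\,d(\mu-\nu),
\]
where $F(a)=h_\mu(y+a)-h_\mu(a)$. The right side vanishes for $x\le\tau_\nu$. Since $F(a)+\half a^2$ is convex, the last integral is at most $\eps':=\half(\operatorname{Var}\nu-\operatorname{Var}\mu)$. Thus $H\le P_\nu H+\eps'$, and Lemma~\ref{t:max} gives $H(x)\le\eps'x$.
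\end{proof}

\section{Upper bounds}

\paragraph{Proof of Proposition~\ref{t:sandwich}}
Let $S_\mu(t)=\int(a-t)_+\,\mu(da)$. For laws with equal means, $\mu\cx\nu$ is equivalent to $S_\mu\le S_\nu$, and $\int(S_\nu-S_\mu)\,dt=\half(\operatorname{Var}\nu-\operatorname{Var}\mu)$.

Let $\alpha$ be the common mean of $\cC$. The function $S^\sharp=\sup_{\mu\in\cC}S_\mu$ is convex, equals $\alpha-t$ for $t\le0$, and vanishes for $t\ge N$. Its second derivative is therefore a law $\mu^\sharp$ that dominates $\cC$. For $m\le3$ we take $\mu^\flat=\delta_\alpha$, and (i) is immediate.

For $m\ge4$ let $n=\lfloor(m-1)/3\rfloor\ge m/6$. Let $J$ be the Jackson-type probability density on $[-\pi,\pi]$ proportional to $(\sin(nt/2)/\sin(t/2))^6$. It is an even trigonometric polynomial of degree $3(n-1)\le m-4$. It satisfies $J(t)\lesssim n(1+n|t|)^{-6}$ on $[-\pi,\pi]$, so its fourth moment is $O(m^{-4})$.

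Take $A\sim\mu\in\cC$ and write $A=\frac N2(1-\cos\theta)$ with $\theta\in[0,\pi]$. Let $\Xi$ be independent of $A$ with density $J$. Define $\Theta\in[0,\pi]$ by $\cos\Theta=\cos(\theta+\Xi)$, and put
\[
\hat A=\E[A\mid\Theta],\qquad \xi=A-\hat A .
\]
The conditional density of $\Theta$ at $\vartheta$ is $J(\vartheta-\theta)+J(\vartheta+\theta)$. This is an even trigonometric polynomial in $\theta$, hence a polynomial in $A$ of degree at most $m-4$. By Bayes' rule, the joint law of $\hat A$ and $\E[\xi^4\mid\Theta]$ is the same for every $\mu\in\cC$. Let $\mu^\flat$ be the law of $\hat A$. Jensen's inequality gives $\mu^\flat\cx\mu$.

The variable $Z=\frac N2(1-\cos\Theta)$ is a function of $\Theta$, and $|A-Z|\le\frac N2|\Xi|$. Hence $\|\xi\|_4\le2\|A-Z\|_4\lesssim1/m$. Since $\E[\xi\mid\Theta]=0$, we have, with $\eps=1/m$,
\begin{align*}
S_\mu(t)-S^\flat(t)&=\E\bigl[(A-t)_+-(\hat A-t)_+-\xi\,\ind\{\hat A>t\}\bigr]\\
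&\le\E\bigl[(|\xi|-|\hat A-t|)_+\bigr]
\le8\,\E\Bigl[\frac{\eps^4+\xi^4}{(\eps+|\hat A-t|)^3}\Bigr].
\end{align*}
The last step uses $|\xi|(\eps+r)^3\le(\eps+|\xi|)^4$ for $0\le r\le|\xi|$. The final expression does not depend on $\mu\in\cC$, so it also bounds $S^\sharp(t)-S^\flat(t)$. Its integral over $t$ is $8(\eps^4+\E\xi^4)/\eps^2\lesssim m^{-2}$. This proves (i).

Lemma~\ref{t:perturb}(iii) gives the orderings and the integral bound in (ii). The function $\Delta$ is nonnegative and $1$-Lipschitz with $\Delta(0)=0$, so $\half\Delta(x)^2\le\int_0^x\Delta$. The remaining bounds follow from this and Lemma~\ref{t:perturb}(i). \qed

\medskip
We use the classical estimate $d_n(W_1^p,C[0,1])\lesssim n^{1/2-p}$ for the Kolmogorov widths of Sobolev classes, with $p=2,3$; see \cite{kashin} and \cite[Ch.~14]{lgm}. After rescaling and mollification it reads as follows. On an interval of length $\ell$, for each $n\ge3$, there is a space $L$ of continuous functions with $\dim L\le n$ such that
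\begin{equation}\label{e:width}
\inf_{l\in L}\|f-l\|_\infty\lesssim\ell^{p-1}n^{1/2-p}\,\mathrm{TV}(f^{(p-1)})
\end{equation}
for every $f$ whose derivative of order $p-1$ has finite total variation.

\paragraph{Proof of Theorem~\ref{t:main}, upper bounds}
Fix $\cC$ and let $k=\min(m,d)$. Since $\cE_{\rm TD}\le\cE_{\rm d}$ and $\cE_{\rm B}\le2\cE_{\rm d}$, the first three criteria reduce to uniform approximation of $h_\mu$.

For the fourth, put $v_\mu(x)=\phi_\mu(x)+(\tau_\mu-x)_+$. We claim that $u=\phi^v(x)$ satisfies
\[
\gamma(x,u)\le(v(x)-v_\mu(x))^2 .
\]
For $x>\tau$, this holds because $\gamma(x,u)\le(u-\phi(x))^2$ and $\phi(x)\in\Act(x)$. For $x\le\tau$ we have $v_\mu(x)=\tau$ and
\[
\gamma(x,u)\le(\tau-x)(x-u)+(x-u)^2=(x-u)(\tau-u).
\]
Either $u=x$ or $v(x)\le u<x$, and the claim holds in both cases. By the ACOE, $\cE_{\rm P}$ is the upper limit of the time averages of $\E\gamma(X(t),U(t))$. It thus suffices to approximate $v_\mu$ uniformly within $O(k^{1/2}m^{-1}d^{-3/2})$. A best approximation satisfies $|v|\le2R$, because $|v_\mu|\le R$.

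For $d=1$ the functions $h^\flat$ and $v^\flat$ give the required errors, by Proposition~\ref{t:sandwich}. Multiplying $d$ by a constant changes the rates by a bounded factor. We may therefore use $O(d)$ basis functions in general.

\emph{Local weights.} Partition $[0,R]$ into cells $I_1,\dots,I_m$ of length $\ell=R/m$, and set
\[
w_j=\sup_{\mu\in\cC}\rho_\mu(I_j)+m\sup_{I_j}\Delta .
\]
We show that $\sum_jw_j\lesssim1$. Extend every policy by $\phi(x)=x$ for $x<0$. Let $I_j^*$ be the interval of length $3\ell$ concentric with $I_j$. Choose a smooth $\chi$ with $\ind_{I_j}\le\chi\le\ind_{I_j^*}$ and $|\chi''|\lesssim m^2$. For every $\mu\in\cC$,
\[
\rho_\mu(I_j)\le\int\chi\,d\rho^\flat+\int\chi''(\phi^\flat-\phi_\mu)\,dx
\lesssim\rho^\flat(I_j^*)+m^2\int_{I_j^*}\Delta .
\]
Next, $\Delta$ is within $\ell(\rho^\flat+\rho^\sharp)(I_j)$ of its linear interpolant on $I_j$. A nonnegative affine function on an interval is at most twice its mean, so
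\[
m\sup_{I_j}\Delta\lesssim(\rho^\flat+\rho^\sharp)(I_j)+m^2\int_{I_j}\Delta .
\]
Summing both estimates and applying Proposition~\ref{t:sandwich}(ii) gives $\sum_jw_j\lesssim1$.

\emph{The case $d\ge m$.} Apply \eqref{e:width} on each $I_j$ with $n_j=3\lceil d/m+dw_j\rceil$, extending the functions by zero. The total dimension is $O(d)$. Take $p=3$ for $h_\mu$ and $p=2$ for $\phi_\mu$. The error on $I_j$ is at most a constant times
\[
m^{1-p}\,\frac{w_j}{n_j}\,n_j^{3/2-p}\le m^{1-p}\,d^{-1}(d/m)^{3/2-p}=m^{-1/2}d^{1/2-p}.
\]

\emph{The case $d<m$.} Divide $[0,R]$ into $d$ intervals with equal integrals of $\Delta$. Since $|(h_\mu-h^\flat)'|\le\Delta$, the function $h^\flat$ and the indicators of these intervals approximate $h_\mu$ within $O(m^{-2}d^{-1})$.

To approximate $\phi_\mu$, use $\phi^\flat$ on the union of the cells with $w_j\le1/d$. On each other cell apply \eqref{e:width} with $p=2$ and $n_j=3\lceil dw_j\rceil\le6dw_j$. The dimension is $O(d)$, and the error is $O(1/(md))$ on cells of both kinds.

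Finally, $(\tau_\mu-x)_+$ is affine below $\tau^\sharp$ and zero above $\tau^\flat$. Applying \eqref{e:width} on $[\tau^\sharp,\tau^\flat]$ approximates it within $O(m^{-1}d^{-3/2})$, using $O(d)$ functions. This completes the approximation of $v_\mu$ in both cases. \qed

\section{Lower bounds}

The first lemma lets us insert an atom without changing any of the first $m$ moments. Write $I=[\half,1]$ and $\kappa(t)=m(1+m|t|)^{-2}$.

\begin{lemma}\label{t:kernel}
There are a constant $C_0$ and, for each $m$, a continuous function $Q$ on $I\times[0,N_0]$ such that $|Q(a,t)|\le C_0\kappa(t-a)$ and
\[
\int_0^{N_0}p(t)Q(a,t)\,dt=p(a)\qquad\text{for all polynomials $p$ of degree at most $m$.}
\]
\end{lemma}
\begin{proof}
Let $F_n(t)=\frac1{2\pi n}(\sin(nt/2)/\sin(t/2))^2$ be the Fej\'er kernel. Convolution with the de la Vall\'ee Poussin kernel $V=2F_{2m+2}-F_{m+1}$ reproduces trigonometric polynomials of degree at most $m+1$. Also $|V(t)|\lesssim\kappa(\operatorname{dist}(t,2\pi\mathbb Z))$.

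Write $a=\frac{N_0}2(1-\cos\theta)$ and $t=\frac{N_0}2(1-\cos\vartheta)$ with $\theta,\vartheta\in[0,\pi]$, and define
\[
Q(a,t)=\frac{2\,[V(\theta-\vartheta)-V(\theta+\vartheta)]}{N_0\sin\theta}.
\]
The stated identity is the reproducing property for the odd trigonometric polynomial $p(t)\sin\vartheta$. Both $\theta\pm\vartheta$ are at distance at least $|\theta-\vartheta|\ge|t-a|$ from $2\pi\mathbb Z$. Since $N_0>1$, $\sin\theta$ is bounded below for $a\in I$. The bound on $Q$ follows.
\end{proof}

\paragraph{Proof of Proposition~\ref{t:hard}}
Every law constructed below is supported on $[0,N_0]$ and has mass at most $b/4$ away from zero. Such a law has $1\le\tau\le1+b/2$, so $z-\tau\in[3b/2,3b]$ for $z\in W$. Since $b\le1/8$, Lemma~\ref{t:curv} gives
\begin{equation}\label{e:range}
\tfrac34b\le Y(z)\le3b,\qquad \tau-Y(z)\in I\qquad(z\in W).
\end{equation}
By Proposition~\ref{t:sandwich}(ii) there is a constant $L$ such that
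\begin{equation}\label{e:L}
\bigl|[\tau_\mu-Y_\mu(z)]-[\tau_\nu-Y_\nu(z')]\bigr|\le L/m
\end{equation}
whenever $\mu,\nu$ share $m$ moments and $z,z'$ lie in the same window. Set
\[
B=C_0(1+L)^2,\qquad \beta=\frac{b}{4(3+2B)} .
\]

\emph{Choice of the moment class.} For $r\in I^k$ define, on $[0,N_0]$,
\[
f_r(t)=1+\frac mk\ind_{W'}(t)+\frac Bk\sum_{j=1}^k\kappa(t-r_j).
\]
Its integral is at most $3+2B$. Let $\nu_r$ be the law with density $\beta f_r$ and the remaining mass at zero. Let $z_j^\circ$ be the midpoint of $W_j$.

The map $r\mapsto(\tau_{\nu_r}-Y_{\nu_r}(z_j^\circ))_j$ takes $I^k$ into itself by \eqref{e:range}, and it is continuous by Lemma~\ref{t:perturb}(ii). By Brouwer's theorem it has a fixed point $r$. Fix this point, and let $\cC_{m,k}$ be the moment class of $\nu_r$.

By Lemma~\ref{t:curv} the $r_j$ are at mutual distance at least $b/(2m)$. Therefore $\sum_j\kappa(t-r_j)\lesssim m$, and
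\begin{equation}\label{e:density}
f_r\lesssim m/k .
\end{equation}

\emph{Placement of the kinks.} For $a$ in the box $\mathcal B=\{a\in I^k:\max_j|a_j-r_j|\le L/m\}$, put
\[
\mu_a=\nu_r+\frac\beta k\sum_{j=1}^k\bigl(\delta_{a_j}-Q(a_j,t)\,dt\bigr).
\]
On this box $|Q(a_j,t)|\le B\kappa(t-r_j)$. The absolutely continuous part of $\mu_a$ thus has density between $\beta(1+\frac mk\ind_{W'})$ and $2\beta f_r$. By Lemma~\ref{t:kernel}, $\mu_a$ is a law in $\cC_{m,k}$, with the same mass at zero as $\nu_r$.

By \eqref{e:range} and \eqref{e:L}, the continuous map $a\mapsto(\tau_{\mu_a}-Y_{\mu_a}(z_j))_j$ takes $\mathcal B$ into itself. Let $a$ be a fixed point, and take $\mu=\mu_a$. Then (i) holds, and
\[
Y_\mu(z_j)+a_j=\tau_\mu\qquad(1\le j\le k).
\]
Lemma~\ref{t:curv} now gives $\rho\{z_j\}\ge\frac14\rho\{\tau\}\,\mu\{a_j\}\ge\beta/(8k)$, which is (ii).

The same lemma shows that the $a_j$ are at mutual distance at least $s/2$. An interval of length at most $s$ contains at most three of them. By \eqref{e:density} and $s\le b/m$, its $\mu$-mass away from zero is at most $C_1/k$, for a constant $C_1$.

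If $J\subset W$ has length at most $s$, then so does $Y(J)\subset(0,1)$. We have $\rho(Y(J))=0$ because $\tau\ge1$, so the atom at zero contributes nothing in Lemma~\ref{t:curv}. By Fubini's theorem,
\[
\rho(J)\le\int\mu\bigl((x-Y(J))\setminus\{0\}\bigr)\,\rho(dx)\le C_1/k .
\]
This proves (iii). \qed

\medskip
For the rest of the paper, $k=\min(m,d)$.

\begin{lemma}\label{t:linear}
Let $\dim\cF\le d$ and $i\in\{0,1\}$. Some law $\mu\in\cC_{m,k}$ provided by Proposition~\ref{t:hard} satisfies
\[
\inf_{f\in\cF,\ r\in\mathbb R}\|h_\mu^{(i)}-f-r\|_{L^2(W,dx)}\gtrsim k^{-1/2}\Bigl(\frac k{md}\Bigr)^{5/2-i}.
\]
\end{lemma}
\begin{proof}
Fix an integer $n_0$ with $\sqrt{2C_1/n_0}\le\beta/16$. Divide each window into $n=n_0\lceil d/k\rceil$ cells of length $s=b/(mn)\asymp k/(md)$.

Fix a smooth function $\chi$ supported in $(-\half,\half)$, with $0\le\chi\le1$ and $\chi(0)=1$. For a cell $J$ with midpoint $z_J$ let $\chi_J(x)=\chi((x-z_J)/s)$. Define $\Lambda f\in\mathbb R^{kn}$ by
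\[
(\Lambda f)_J=(-1)^i\int f\,\chi_J^{(3-i)}\,dx .
\]
This map annihilates constants. Since the supports are disjoint, Cauchy--Schwarz gives
\begin{equation}\label{e:bessel}
\|\Lambda f\|_2\lesssim s^{i-5/2}\|f\|_{L^2(W,dx)} .
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\Lambda\cF$. Choose one cell in each window, uniformly and independently, and let $\omega\in\{0,1\}^{kn}$ indicate the chosen cells. Then $\|\E\omega\|_2^2=k/n$, and the covariance matrix of $\omega$ has norm at most $1/n$. Hence
\[
\E\|\Pi\omega\|_2^2\le(k+d)/n\le2k/n_0 .
\]
Fix a choice with $\|\Pi\omega\|_2^2\le2k/n_0$. Let $\mu$ be the law given by Proposition~\ref{t:hard} for the midpoints of the chosen cells.

Integration by parts shows that $\zeta=\Lambda h_\mu^{(i)}$ has entries $\int\chi_J\,d\rho_\mu$. These lie in $[0,C_1/k]$ and sum to at most one, so $\|\zeta\|_2^2\le C_1/k$. Proposition~\ref{t:hard}(ii) gives $\langle\zeta,\omega\rangle\ge\beta/8$. For any $f\in\cF$,
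\[
\sqrt k\,\|\zeta-\Lambda f\|_2\ge\langle\zeta,\omega-\Pi\omega\rangle
\ge\frac\beta8-\sqrt{\frac{C_1}k}\sqrt{\frac{2k}{n_0}}\ge\frac\beta{16}.
\]
The result follows from \eqref{e:bessel}.
\end{proof}

The next lemma converts a small Bellman error into a small direct error. Write $\operatorname{osc}e=\sup e-\inf e$, taken over $[0,R]$.

\begin{lemma}\label{t:bellman}
Suppose that $\mu(da)\ge\beta\,\ind_{[0,1]}\,da$ and $\cE_{\rm B}(\mu,h)<\eps\le1/(32(R+1))$. Then $\operatorname{osc}(h-h_\mu)\le12(R+1)\eps/\beta$.
\end{lemma}
\begin{proof}
Let $e=h-h_\mu$. By hypothesis, the function
\[
\Gamma(x)=\inf_{u\in\Act(x)}\bigl[\gamma(x,u)+\bar e(x-u)\bigr]-e(x)
\]
is within $\eps$ of a constant. Near-maximizers of $e$, with $u=\phi(x)$, show that $\inf\Gamma\le0$. Near-minimizers show that $\sup\Gamma\ge0$. Hence $|\Gamma|\le2\eps$.

Taking $u=\phi(x)$ gives $e\le Pe+2\eps$. Lemma~\ref{t:max}, applied to $e-\bar e(0)-2\eps$, yields
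\begin{equation}\label{e:top}
\sup e\le\bar e(0)+2(R+1)\eps .
\end{equation}

For the other direction let $F=e+4\eps\phi$. Choose $x$ with $F(x)<\inf F+\eps/2$. Then choose $u\in\Act(x)$ such that $y=x-u$ satisfies
\begin{equation}\label{e:choice}
\gamma(x,u)+\bar e(y)\le e(x)+\tfrac52\eps .
\end{equation}
Since $\bar F(y)\ge\inf F$, it follows that
\[
\gamma(x,u)+4\eps\,[\phi(x)-\bar\phi(y)]<3\eps .
\]
If $x>\tau$, then $\phi(x)-\bar\phi(y)\ge1-|u-\phi(x)|$ by \eqref{e:euler}. By \eqref{e:gap} the left side would then be at least $4\eps-8\eps^2\ge3\eps$. So $x\le\tau$, and $\gamma(x,u)\ge\half y^2$. Now \eqref{e:choice} gives
\[
\half y^2+\bar e(y)\le\inf e+4(R+1)\eps .
\]
In particular $y\le\half$. The law $\mu$ and its translate by $y$ both dominate $\beta\,da$ on $[\half,1]$, so
$\bar e(0)-\bar e(y)\le(1-\beta/2)\operatorname{osc}e$. Combining these bounds with \eqref{e:top},
\[
\operatorname{osc}e\le6(R+1)\eps+(1-\beta/2)\operatorname{osc}e .\qedhere
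\]
\end{proof}

\paragraph{Proof of Theorem~\ref{t:main}, lower bounds}
The class $\cC_{m,k}$ does not depend on $\cF$. Let $\cF$ be any space of dimension at most $d$.

\emph{Value function errors.} Take $\mu$ from Lemma~\ref{t:linear} with $i=0$. By Propositions~\ref{t:structure}(ii) and \ref{t:hard}(i), $\pi_\mu(dx)\ge\frac{\beta m}{2k}\,dx$ on $W$. For every $h\in\cF$,
\[
\cE_{\rm d}(\mu,h)\ge\cE_{\rm TD}(\mu,h)\gtrsim\Bigl(\frac mk\Bigr)^{1/2}k^{-1/2}\Bigl(\frac k{md}\Bigr)^{5/2}=\frac{k^{3/2}}{m^2d^{5/2}} .
\]
Since $\operatorname{osc}(h-h_\mu)\ge\cE_{\rm TD}$, Lemma~\ref{t:bellman} gives $\cE_{\rm B}\gtrsim\min(1,\cE_{\rm TD})$. The same lower bound therefore holds for $\cE_{\rm B}$.

\emph{Excess cost.} Take $\mu$ from Lemma~\ref{t:linear} with $i=1$, and let $v\in\cF$ satisfy $|v|\le2R$. Put $\ell=b/m$. The claimed rate is at most $m^{-2}$, so we may assume that $\cE_{\rm P}(\mu,v)<\ell^2/16$.

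Run the policy $\phi^v$ from zero, and let $Z(t)=|U(t)-\phi(X(t))|$. Write $\langle\cdot\rangle$ for the average of expectations over $t<T$. For large $T$, \eqref{e:gap} gives $\langle Z^2\rangle\le\ell^2/8$. Hence $\langle Z\rangle\le\frac18$ and $\langle\ind\{Z>\ell\}\rangle\le\frac18$. By \eqref{e:drift} and the Lipschitz property of $\phi$,
\[
\E[\phi(X(t+1))\mid X(t)]\le\phi(X(t))-1+(\tau-X(t))_++Z(t).
\]
Summing over $t$, and using $\phi(X(0))=0$ and $\tau\le2$, we obtain $\langle\ind\{X\le\tau\}\rangle\ge\frac7{16}$.

When $X\le\tau$ we have $Z=X-U$. It follows that $\langle\ind\{X-U\le\ell\}\rangle\ge\frac14$. On this event the conditional law of the next state has density at least $\beta m/k$ on $W$, by Proposition~\ref{t:hard}(i). Using \eqref{e:gap} again,
\[
\cE_{\rm P}(\mu,v)\ge\frac{\beta m}{8k}\int_W(\phi^v-\phi)^2\,dx .
\]

For $x\in W$ we have $\Act(x)\supset[x-1,x]$, so $\phi(x)$ is at distance at least $b/2$ from both endpoints of $\Act(x)$. Thus either $\phi^v(x)=v(x)$ or $|\phi^v(x)-\phi(x)|\ge b/2$. Since $|v-\phi|\le3R$, in both cases $|\phi^v-\phi|\gtrsim|v-\phi|$. Recalling that $h_\mu'=1+\phi$, we conclude from Lemma~\ref{t:linear} that
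\[
\cE_{\rm P}(\mu,v)\gtrsim\frac mk\cdot\frac1k\Bigl(\frac k{md}\Bigr)^3=\frac k{m^2d^3}.
\]
This completes the proof. \qed

\end{document}
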